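# The Exact Trade-off between Speed and Rate in Speculative Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative decoding generates a sample with few calls to a target model. Channel simulation describes a sample with few bits. Kobus and Gündüz showed that the same procedures serve both purposes. We prove that the two objectives conflict, and we determine their asymptotic trade-off. For targets with independent random next-token distributions, let $D$ be the divergence rate from the draft model and $V$ the corresponding dispersion. Suppose that a lossless scheme evaluates $k$ prefixes per call and generates $s$ tokens per call, and put $g=\log k-sD$. When $g\gg\sqrt{\log k}$, the least possible rate is $D+(\kappa+o(1))V/g^2$ bits per token. The coefficient $\kappa$ is a rate–distortion constant of Brownian motion and depends only on the limit of $g/\log k$. We also find the sharp law for $\log\log k\ll g\ll\sqrt{\log k}$. The converse covers all adaptive algorithms. Schemes that commit to a prefix after each call cannot benefit from the trade-off.

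## 1 Introduction

Speculative decoding samples from an expensive target model $P$ with the help of a cheap draft model $Q$ (Leviathan et al., 2023; Chen et al., 2023). Each call to the target evaluates $k$ prefixes in parallel. The speed-up $s$ is the number of tokens generated per call.

In channel simulation, an encoder with access to $P$ lets a decoder that holds only $Q$ produce a sample from $P$. The two share randomness, and the cost is the length of the message. With unlimited computation, the number of bits per token approaches the Kullback–Leibler divergence rate $D$ (Harsha et al., 2010; Li and El Gamal, 2018).

Kobus and Gündüz (2025) connected these problems. In their token-by-token schemes, the entropy of the accepted index is both the communication rate and the denominator of a Tunstall bound on the speed-up. This suggests that a good solution to either problem solves the other. They left open how much joint generation of tokens can achieve, in either problem, with limited computation.

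Consider a server that runs the target and sends its sample to a client holding the draft model. Can it be optimally fast and optimally concise at once? We show that it cannot. For speed-up $s$ and a small redundancy of $\varepsilon\ll1/s$ bits per token, the necessary and sufficient width is

$$
\log k=sD+\sqrt{(\kappa+o(1))\,V/\varepsilon}.
$$

The first term pays for looking ahead. The second pays for keeping alternative histories alive. Both come out of the same budget.

Our contributions are:

- The sharp asymptotic trade-off between width, speed-up and rate (Theorem 4.2).
- A lossless scheme that attains it, in which competing branches advance at different speeds.
- A proof that schemes which commit after every call incur, at every speed, the redundancy that optimal schemes incur only near the maximum speed (Theorem 4.3).

Throughout, $\Omega$ is a finite set of tokens and $x_{:j}=(x_1,\dots,x_j)$. Logarithms are in base 2, $I(\cdot\,;\cdot)$ is mutual information, and $(a,e]$ is an interval of integers. We write $L=\log k$. Limits are taken as $k\to\infty$ with the models fixed.

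## 2 Speculative channel simulation

We call $P(\cdot\mid v)$ the *row* at the prefix $v$. The draft model has full support. The target is random, which expresses that its rows are unknown until they are evaluated. For some constant $b$ we make two assumptions.

**(A1)** The rows are independent and each takes finitely many values. They satisfy $\mathbf E P(\cdot\mid v)=Q(\cdot\mid v)$ and $|\log (P(x\mid v)/Q(x\mid v))|\le b$.

Draw $P$ and then $X\sim P$. The marginal law of $X$ is $Q$, and the rows along $X$ are conditionally independent given $X$. Define

$$
\ell_j=\log\frac{P(X_j\mid X_{:j-1})}{Q(X_j\mid X_{:j-1})},\qquad S_j=\sum_{i\le j}\ell_i,\qquad S_j^*=\max_{0\le i\le j}S_i .
$$

The quantities $\mu_j=\mathbf E[\ell_j\mid X]\in[0,b]$ and $\nu_j=\operatorname{Var}(\ell_j\mid X)$ depend only on $X_{:j}$. Put $B_j=\sum_{i\le j}(\ell_i-\mu_i)$. This is the part of $S_j$ that the text does not reveal.

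**(A2)** There are $D,V>0$ such that, given any prefix and for every $N$, the expected sums of $\mu_j$ and of $\nu_j$ over the next $N$ tokens are within $b$ of $ND$ and $NV$.

For example, (A2) holds if the law of a row depends only on the last $m$ tokens and is non-degenerate for some context of $m$ tokens. The draft is then an $m$-th order Markov source.

We call $(X_j,\ell_j)$ the $j$-th *step*. Let $Z_j$ be any of $S_j-jD$, $B_j$ and $\sum_{i\le j}\nu_i-jV$. By (A2), $Z_j$ stays within $b$ of the Doob martingale of its final value. The Azuma–Hoeffding inequality therefore gives a constant $K_0$ with

$$
\Pr\Big\{\max_{j\le N}|Z_{a+j}-Z_a|\ge z\ \Big|\ \text{first $a$ steps}\Big\}\le K_0e^{-z^2/(K_0N)}. \tag{1}
$$

A *scheme of width $k$* for $n$ tokens consists of an encoder and a decoder. Both know the law of $P$ and share a seed $\omega$ that is independent of $P$. Any private randomness may be included in $\omega$.

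1. The encoder makes calls adaptively. A call queries the rows at up to $k$ prefixes. All ancestors of a queried prefix must be queried in the same call or earlier.
2. The encoder sends a prefix-free binary message.
3. The decoder outputs $X\in\Omega^n$ from the message and $\omega$. We require $\Pr\{X=x\mid P\}=P(x)$ exactly.

The *redundancy* $\varepsilon(k,s)$ is the infimum of $\limsup_n\mathbf E[\text{bits}]/n-D$ over sequences of schemes of width $k$ with $\limsup_n\mathbf E[\text{calls}]/n\le1/s$. We always take $s\ge1$.

A scheme is *committing* if, after each call, it irrevocably fixes a prefix of its output that has not yet been queried. Both decoders analysed by Kobus and Gündüz (2025) are committing.

The closest work on speed uses independent rows as well. Pankratov and Alistarh (2025) obtain the limit for deterministic drafts. Pan (2026) treats sampled drafts and gives the first-order bound $\log k/D$ for lossless verifiers. Neither counts bits. For channel simulation with unlimited computation, the redundancy of $n$ uses of a non-singular channel is $(\frac12+o(1))\log n$ (Sriramu and Wagner, 2024; Flamich et al., 2025; Hill et al., 2026). Exponential lower bounds on computation are known for general-purpose and causal rejection samplers (Agustsson and Theis, 2020; Goc and Flamich, 2024). Polar codes simulate certain memoryless channels efficiently (Sriramu et al., 2024; Zhao and Li, 2025), but there the encoder knows its whole input in advance.

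Our construction builds on random tree codes (Jelinek, 1969). Corrections of order $1/\log^2k$ are familiar from branching random walks with selection (Brunet and Derrida, 1997; Bérard and Gouéré, 2010), and Pemantle (2009) proved a related lower bound for finding a nearly optimal path. Those problems ask only for some good path. An exact sampler must reproduce the fluctuations of $S_j$, which leads to a coding problem for Brownian motion of the kind studied by Dereich and Scheutzow (2006).

## 3 Scheduled trees

A tree of drafts needs about $2^{S_j}$ branches at depth $j$ to contain a sample from $P$. The decoder does not know $S_j$, so the encoder must tell it how fast to branch. A precise description costs bits. A loose one creates surplus branches, which use up the width.

A *trace* is a possible sequence of $n$ steps. A *schedule* assigns to each trace binary words $\sigma_1,\dots,\sigma_n$ and integer levels $0=c_0\le c_1\le\dots\le c_n$. The word $\sigma_j$, which may be empty, belongs to a finite prefix code determined by $(x_{:j-1},\sigma_{:j-1})$. The level $c_j$ is determined by $(x_{:j-1},\sigma_{:j})$. A schedule may use its own part of the seed, and the choice of $\sigma_j$ may depend on later steps.

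Put $\Lambda=L-8\log n$. An interval $(a,e]$ is a *stride* if

$$
c_e+|\sigma_{a+1}|+\dots+|\sigma_e|\le S_a^*+\Lambda. \tag{2}
$$

A schedule is *valid* if:

- **(V1)** On every trace, $S_j\le c_j$ for all $j$, and every single step is a stride.
- **(V2)** Traces with the same first $j$ steps produce at most $n$ different sequences $\sigma_{:j}$.

A schedule defines a random tree whose nodes have labels $(x_{:j},\sigma_{:j})$. For each codeword $\sigma_j$, a node at depth $j-1$ has $2^{c_j-c_{j-1}}$ children. Their tokens are drawn independently from $Q(\cdot\mid x_{:j-1})$. The tree does not depend on $P$, so both parties can generate it from the seed.

Given $P$, a leaf has *weight* $2^{S_n-c_n}$ if its words are those assigned to its trace, and weight zero otherwise. A node at depth $j$ is *live* if some trace with the same first $j$ steps produces its words. To *score* a node is to query its parent's prefix.

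**Algorithm 1 (Scheduled tree decoding).** Set $\eta=|\Omega|^{-2n}$ and $M=\lceil4n\ln(8n/\eta)\rceil$. With probability $1-\eta$:

1. Take a batch of $2Mn$ independent trees.
2. Explore them in parallel rounds, starting from the roots. In each round, expand every newly found live node: if its depth is $a$, score all its descendants that satisfy (2). Stop when no new live node is found.
3. Accept each tree with probability $\min(1,Z/M)$, where $Z$ is its total leaf weight. If none is accepted, take a new batch.
4. In the first accepted tree, choose a leaf with probability proportional to its weight. Send the index of the tree. Then send, for each $j$, the word $\sigma_j$ and the $c_j-c_{j-1}$ bits that identify the branch.

Let $\widehat P$ be the law of this output. With the remaining probability $\eta$, query all rows at depths below $n$ and send an uncoded sample from $(P-(1-\eta)\widehat P)/\eta$. One flag bit distinguishes the two cases. A round with more than $k$ queries is split into calls in order of depth.

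**Lemma 3.1 (Scheduled trees).** *Let $L\le n\le L^9$ and take a valid schedule. Let $r_0,\dots,r_n$ be random variables, with $r_i$ determined by the first $i$ steps and the schedule's seed. Suppose that on every trace, $(0,j]$ splits into at most $r_i$ strides whenever $i\le j$ and $S_i=S_j^*$. Suppose also that $\Pr\{r_i>r\}\le k^{-3}$ for all $i$.*

*Then, for large $k$, Algorithm 1 is a scheme of width $k$ with*

$$
\mathbf E[\text{calls}]\le r+2,\qquad \mathbf E[\text{bits}]\le nD+\mathbf E\sum_j|\sigma_j|+O(L).
$$

The proof is in Appendix A. The decoder follows a single branch and makes no target calls.

## 4 The speed–rate trade-off

Write $g=L-sD$ and $\beta=g/L$. An informal calculation explains the definition below. Suppose that the level exceeds $S_j$ by $gy$. The branch then has weight $2^{-gy}$, and its share of a call is $k2^{-gy}$ queries. It advances about $(L-gy)/D$ tokens per call. To attain speed-up $s$, the average of $D/(L-gy)$ along the text must be at most $D/(L-g)$. Equivalently, the average of

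$$
d_\beta(y)=\frac{(1-\beta)y}{1-\beta y}
$$

must be at most one.

For $0\le\beta<1$, define $d_\beta(y)$ by this formula when $y\ge0$ and $\beta y<1$, and as $\infty$ otherwise. Let $d_1$ be zero on $[0,1]$ and $\infty$ elsewhere. Let $G=(G_1,\dots,G_m)$ be a centred Gaussian random walk with step variance $h$, and define

$$
\kappa(\beta)=\sup_{m\ge1,\ h>0}\ \frac1{mh}\,\inf\Big\{I(G;C)\ :\ \frac1m\sum_{i=1}^m\mathbf E\,d_\beta(C_i-G_i)\le1\Big\}. \tag{3}
$$

The infimum is over random vectors $C$ jointly distributed with $G$. Thus $\kappa(\beta)$ is the information per unit time needed to describe an upper envelope of Brownian motion. It does not depend on the models.

**Lemma 4.1 (Size of the coefficient).** *We have $\kappa(0)\le\kappa(\beta)\le\kappa(1)$ and*

$$
\frac{\pi}{e^2}\le\kappa(0)\ln2\le\frac92<\frac{\pi^2}2\le\kappa(1)\ln2\le2\pi^2 .
$$

The proof is in Appendix D. We can now state the main result.

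**Theorem 4.2 (Speed–rate trade-off).** *Assume (A1) and (A2). Let $k\to\infty$, let $s=s(k)\ge1$, and put $g=L-sD$.*

*(a) If $g/\sqrt L\to\infty$ and $g/L\to\beta\in[0,1]$, then*

$$
\varepsilon(k,s)=(\kappa(\beta)+o(1))\,\frac{V}{g^2}.
$$

*(b) If $g/\log L\to\infty$ and $g/\sqrt L\to0$, then*

$$
\varepsilon(k,s)=(1+o(1))\,\frac DL\log\frac{\sqrt L}{g}.
$$

*(c) If $g\le-6\log L$ and $k$ is large, no scheme attains speed-up $s$.*

Appendix B constructs the schedules and Appendix C proves the converse. Since $\varepsilon(k,s)$ is non-decreasing in $s$, parts (a) and (b) also give $\varepsilon(k,s)=\Theta(1/L)$ when $g=\Theta(\sqrt L)$.

Part (a) can be read as a formula for the width. Suppose that $\varepsilon\to0$ and $\varepsilon s\to0$. Substituting $g=t\sqrt{V/\varepsilon}$ for constant $t$ shows that the least width permitting speed-up $s$ and redundancy $\varepsilon$ satisfies

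$$
\sqrt{\kappa(0)}-o(1)\le\frac{\log k-sD}{\sqrt{V/\varepsilon}}\le\sqrt{\kappa(1)}+o(1).
$$

Near the maximum speed, say at $g=\log^2L$, the redundancy is $(\frac12+o(1))D\log L/L$. Giving up any fixed fraction of the speed lowers it to order $1/L^2$. Committing schemes cannot make this exchange.

**Theorem 4.3 (Cost of committing).** *Committing schemes of width $k$, at any speed-up $s\ge1$, have redundancy at least*

$$
\Big(\frac12-o(1)\Big)\frac{D\log L}{L}.
$$

The proof is in Appendix C.4. A committing scheme with redundancy $\varepsilon$ therefore needs $\log k=\Omega(\varepsilon^{-1}\log\varepsilon^{-1})$. Algorithm 1 needs only $\log k=O(\varepsilon^{-1/2})$, even at 99% of the maximum speed for its width.

## 5 Limitations

The results are asymptotic in $k$, and we make no claim of gains at the widths used in practice. We count target queries and treat draft computation as free. Algorithm 1 releases its output in blocks of length polynomial in $\log k$, and its cost bounds hold in expectation. The converse uses the independence of the rows. We have no closed form for $\kappa$. We do not determine the leading constant when $g=\Theta(\sqrt L)$, or the behaviour when $|g|=O(\log L)$.

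## 6 Conclusion

The divergence rate governs both speculative decoding and channel simulation to first order. Beyond first order, the two tasks compete for the width of a call. Their trade-off is a rate–distortion problem for the log-likelihood ratio along the generated text: the rate is the redundancy of the message, and the distortion is the number of additional target calls.

## A Analysis of scheduled trees

We prove Lemma 3.1. Fix $P$ and the schedule's seed. The expected number of nodes with label $(x_{:j},\sigma_{:j})$ is

$$
Q(x_{:j})\,2^{c_j}. \tag{4}
$$

Hence the leaves with tokens $x$ have expected total weight $P(x)$, and $\mathbf EZ=1$.

**Exactness.** Let $Z_v$ be the total weight below a node $v$ at depth $j$. Its mean given the label of $v$ is

$$
m_v=2^{S_j-c_j}\,P(\text{the schedule of $X$ begins with }\sigma_{:j}\mid x_{:j}).
$$

By (V1), $m_v\le1$. Also, $m_v$ is the sum of $\mathbf Em_{v'}$ over the children $v'$ of $v$.

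Set $a_n=1/(4n)$ and $a_{j-1}=e^{a_j}-1$. The subtrees of the children are independent, and $e^{at}\le1+(e^a-1)t$ for $t\in[0,1]$. Backward induction therefore gives

$$
\mathbf E[e^{Z_v/(4n)}\mid\text{label of }v]\le e^{a_jm_v}.
$$

Since $e^a-1\le a+a^2$ on $[0,1]$, a second induction gives $a_j\le\frac1{4n}+\frac{n-j}{4n^2}\le\frac1{2n}$. Thus $\mathbf Ee^{Z/(4n)}\le2$ and

$$
\mathbf E(Z-M)_+\le8ne^{-M/(4n)}\le\eta .
$$

A tree is accepted with probability at least $(1-\eta)/M$. It is accepted and yields $x$ with probability at most $P(x)/M$. Hence $(1-\eta)\widehat P\le P$. The correction in Algorithm 1 is therefore a probability distribution, and the output has law $P$.

**Bits.** The tree index costs $O(\log n)$ expected bits, and the correction costs $o(1)$. Because $(1-\eta)\widehat P\le P$, the words and branch bits cost at most $\mathbf E[c_n+\sum_j|\sigma_j|]$, with $X\sim P$. By (V1), $c_n\le S_n^*+L$. By Jensen's inequality,

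$$
\mathbf E[S_n^*-S_n]\le\log\sum_{i=0}^n\mathbf E2^{S_i-S_n}=\log(n+1). \tag{5}
$$

Averaging over $P$ and using (A2) gives the bound on bits.

**Queries.** Expand a node at depth $a$. Its expected number of descendants at depth $e$ that satisfy (2) is at most

$$
2^{S_a^*+\Lambda-c_a}\sum Q(x_{a+1},\dots,x_e\mid x_{:a})\,2^{-|\sigma_{a+1}|-\dots-|\sigma_e|}.
$$

The sum is over extensions of the label, and it is at most one by Kraft's inequality. Combine this with (4), (V2) and $\mathbf E_Q2^{S_a^*}\le n+1$, and sum over $a$ and $e$. One tree needs $O(n^4)2^\Lambda$ expected queries.

A batch has $O(n^3)$ trees and fails with probability at most $e^{-n}$. The expected total number of queries is thus $O(n^7)2^\Lambda=o(k)$. Splitting rounds adds $o(1)$ expected calls.

**Rounds.** Ancestors of live nodes are live, and so are all leaves of positive weight. A live node whose path splits into at most $r$ strides is scored within $r$ rounds. Call the other live nodes *late*.

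A late node at depth $j$ has some $i\le j$ with $r_i>r$ and $c_j\le S_i+L$. Use (4) and (V2), and average over $P$ and the seed. The expected number of late nodes in one tree is at most

$$
nk\sum_{j}\sum_{i\le j}\mathbf E\,\mathbf E_Q\big[2^{S_i}\mathbf 1\{r_i>r\}\big]=nk\sum_j\sum_{i\le j}\Pr\{r_i>r\}=O(n^3/k^2).
$$

A batch takes at most $r+1$ rounds if it has no late node, and at most $n+1$ rounds in any case. Late nodes, repeated batches and the correction together add $o(1)$ expected calls. ∎

## B Optimal schedules

It suffices to construct a scheme for one block length $n$. The rows below the output of a block are independent of that output, and (A2) holds uniformly in the prefix, so blocks can be concatenated.

### B.1 The upper bound in Theorem 4.2(a)

Fix $\lambda\in(0,1)$ and put

$$
\delta=(1-\lambda)/12,\qquad \lambda'=(1+\lambda)/2,\qquad \gamma=\lambda g .
$$

We choose large constants $T$, $m$ and $K$, in that order, and set $h=T/m$. Divide the positions into *cells* of length $N_0=\lceil h\gamma^2/V\rceil$ and *windows* of length $N=mN_0$. Take $n=N\lceil L^6\rceil$.

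**A quantizer.** Choose $(G,C)$ feasible in (3) with $I(G;C)\le\kappa(\beta)T+1$. Round $G$ down and $C$ up to multiples of $\delta$, obtaining $\widehat G$ and $\widehat C$. Replace either vector by a symbol $\bot$ if it lies outside $[-K,K]^m$.

Put $\bar y_i=\lambda(\widehat C_i-\widehat G_i+4\delta)$ if neither vector is $\bot$, and $\bar y_i=4\lambda\delta$ otherwise. Then $\bar y_i\le\lambda(C_i-G_i)+(1-\lambda)/2$. The function $d_\beta$ is convex and non-decreasing on $[0,\infty)$, with $d_\beta(1/2)\le1/2$. Hence

$$
\beta\bar y_i\le\lambda',\qquad \frac1m\sum_i\mathbf E\,d_\beta(\bar y_i)\le\lambda'. \tag{6}
$$

We use the strong functional representation lemma (Li and El Gamal, 2018). For a pair of discrete variables with mutual information $I$, it writes the second as a function of the first and an independent variable $U$, with conditional entropy given $U$ at most $I+\log(I+1)+4$. So we may take $\widehat C=f(\widehat G,U)$. A Shannon code for $\widehat C$ given $U$ has expected length at most $\kappa(\beta)T+O(\log T)$. Its words have bounded length, because $\widehat G$ has finitely many values, each of positive probability.

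In a window $(a,a+N]$, apply the same rounding and truncation to the vector

$$
\big((B_{a+iN_0}-B_a)/\gamma\big)_{i\le m},
$$

and then apply $f$ with a fresh $U$ from the seed. By (1) and the central limit theorem conditional on $X$, this vector converges in law to $G$, uniformly in the preceding steps. Each value of $\widehat G$ therefore has $1+o(1)$ times its Gaussian probability. Expectations of non-negative functions of $(\widehat G,U)$ change by the same factor.

**The words.** Let $q_j=\lfloor B_j/(\delta\gamma)\rfloor$. At the first step of a window, send the change in $q$ since the start of the previous window, using an Elias code. Also send one bit saying whether the window is *regular*. This means that neither vector is $\bot$ and that $B$ oscillates by at most $\delta\gamma$ on each cell.

- In a regular window, send $\widehat C$ at once. For $j$ in the $i$-th cell, put $\widehat B_j=\delta\gamma(q_a+3)+\gamma\widehat C_i$. Give this cell the value $y=\bar y_i$.
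- Otherwise, cut the window into $p$ pieces whose lengths differ by at most one. Here $p$ is the least power of two such that on each piece, $B$ stays within $\delta\gamma$ of its starting value. Send $\log p$ in unary. At the start of each later piece, send the change in $q$, which lies in $\{-1,0,1\}$. On a piece $(a',a'']$, put $\widehat B_j=\delta\gamma(q_{a'}+2)$. Give every cell of the window the value $y=4\lambda\delta$.

In both cases $0\le\widehat B_j-B_j\le gy$, where $y$ is the value of the cell containing $j$. Define

$$
t_j=\sum_{i<j}\mu_i+b+\widehat B_j,\qquad c_j=\max(c_{j-1},\lceil t_j\rceil).
$$

Then $S_j\le t_j\le S_j+b+gy$.

The values $y$ lie in a fixed finite set. By (6), its maximum satisfies $gy_{\max}\le(\lambda'+o(1))L$. Each word has $O(\log L)$ bits, so (V1) holds. Given the first $j$ steps, the words so far are determined by the choice of $\widehat C$ or $p$ in the current window, so (V2) holds. Since $B$ has bounded increments, $p=O(N/\gamma)$. Consequently,

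$$
\sum_j|\sigma_j|=O(n/g)\quad\text{on every trace}. \tag{7}
$$

**Expected length.** The change in $q$ across a window costs $O(\log(T/\delta))$ expected bits. By (1),

$$
\Pr\{p>2^i\}\le K_02^i\exp(-\Omega(\delta^22^i/T)).
$$

So $\mathbf Ep^2$ is bounded independently of $m$ and $K$. Again by (1), the limiting probability of an irregular window can be made arbitrarily small by choosing $m$ and then $K$ large. By the Cauchy–Schwarz inequality, we can choose them so that the extra words of irregular windows cost at most one expected bit per window. Therefore

$$
\frac1n\,\mathbf E\sum_j|\sigma_j|\le\frac{V}{\lambda^2g^2}\Big(\kappa(\beta)+O\Big(\frac{\log(T/\delta)}T\Big)+o(1)\Big), \tag{8}
$$

where the implied constant depends only on the models.

**Counting strides.** Split $(0,j]$ greedily into $\rho$ maximal strides, and put $\Lambda'=\Lambda-2b-1$. For a stride $(a,e]$ other than the last, let

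$$
w=|\sigma_{a+1}|+\dots+|\sigma_{e+1}|,\qquad \xi=S_e^*-S_a^*+w .
$$

Maximality gives $c_{e+1}+w>S_a^*+\Lambda$. Since $c_{e+1}\le S_e^*+gy_{\max}+2b+1$, we get

$$
\Lambda'\le\xi+gy_{\max}. \tag{9}
$$

Call the stride *ordinary* if $(a,e+1]$ lies in one cell and $w\le\Lambda'-gy_{\max}$. In that case $c_a+w\le S_a^*+\Lambda$. Hence $c_{e+1}=\lceil t_i\rceil$ for some $i\in(a,e+1]$, and (9) holds with the value $y$ of the cell in place of $y_{\max}$. Equivalently,

$$
\Lambda'\le(1+\phi(y))\,\xi,\qquad \phi(y)=\frac{gy}{\Lambda'-gy}. \tag{10}
$$

There are $O(n/g^2)$ cells. Together with (7), this shows that only $O(n/g^2)$ strides are not ordinary.

For a cell $(a,a+N_0]$, let $R=\max_{0\le i\le N_0}(S_{a+i}-S_a)$. This bounds the increase of $S^*$ in the cell. For a window, let $F$ be the sum of $\phi(y)R$ over its cells. We have $\phi=O(g/L)$ and $0\le F=O(N)$.

Suppose that $i\le j$ and $S_i=S_j^*$, so that $S^*$ is constant from $i$ to $j$. Sum (10) over the ordinary strides and (9) over the others, and use (7). This gives

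$$
\rho\Lambda'\le S_i+\sum_{\text{windows completed by }i}F+O(n/g+N).
$$

Define $r_i$ as the right side divided by $\Lambda'$.

By (1), $\mathbf E|R-N_0D|=O(\sqrt{N_0})$, conditionally on the earlier windows. On the finite set of values $y$,

$$
\phi(y)=\frac g{L-g}\,(d_\beta(y)+o(1)).
$$

By (6), the conditional mean of $F$ is thus at most $(\lambda'+o(1))NDg/(L-g)$. Apply (1) to $S_i$ and the Azuma–Hoeffding inequality to $\sum F$, each with deviation $n/L$. Since $g^2\gg L$, we have $n/g+N+n/L=o(ng/L)$. Except with probability $e^{-\Omega(L^4)}$,

$$
r_i\le\frac{nD}{\Lambda'}\Big(1+\frac{(\lambda'+o(1))g}{L-g}\Big)=\frac ns\cdot\frac{L-(1-\lambda'-o(1))g}{\Lambda'}\le\frac ns-2 .
$$

The last inequality uses $\Lambda'=L-O(\log L)$.

Lemma 3.1 now gives speed-up $s$, with redundancy bounded by (8) plus $O(L/n)$. Let $T\to\infty$ and then $\lambda\to1$. ∎

### B.2 The upper bound in Theorem 4.2(b)

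Put $u=\lfloor g/(8b)\rfloor$, $H=\lfloor L-g/2\rfloor$ and $n=u\lceil L^6\rceil$. Let $\tau_p$ be the first multiple of $u$ at which $S^*\ge pH$, so that $\tau_0=0$. On the segment $(\tau_{p-1},\tau_p]$, set $c_j=pH+\lceil g/8\rceil$. Cut the last segment off at $n$.

At the first step of a segment, send its length. To do so, encode the difference between its length divided by $u$ and $\lfloor H/(Du)\rfloor$. Use the Elias code that spends $\log(1+|z|)+2\log(1+\log(1+|z|))+O(1)$ bits on an integer $z$.

On the segment, $S_j\le pH+bu\le c_j$. Since $g\gg\log n$, every subinterval of a segment is a stride. Given the first $j$ steps, only the length of the current segment is undetermined. So the schedule is valid, and we may take $r_i=1+S_i/H$. By (1), except with probability $k^{-3}$,

$$
r_i\le1+n(D+1/L)/H\le n/s-2 .
$$

At time $\tau_{p-1}$, the walk $S$ is within $g/8$ of $(p-1)H$. By (1), conditionally on the past,

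$$
\mathbf E|\tau_p-\tau_{p-1}-H/D|=O(\sqrt L).
$$

By Jensen's inequality, each word has conditional expected length at most $(1+o(1))\log(\sqrt L/g)$. Cutting off the last segment adds $O(\log n)$ bits. By (5), the expected number of segments is at most $(1+o(1))nD/L$. Lemma 3.1 completes the proof. ∎

## C The converse

For each $k$, take a scheme of length $n\ge k$ with at most $n/s+n/k$ expected calls. Write its expected message length as $\mathbf ES_n+n\epsilon$. For large $n$ we can choose the scheme so that $\epsilon$ exceeds the redundancy in question by at most $O(1/k)$. It therefore suffices to bound $\epsilon$ from below.

Append $\lceil n/k\rceil$ calls that query all proper prefixes of the output. For large $k$, the expected number of queries is then at most $2kn$.

### C.1 Every scheme has a schedule

For $x\in\Omega^j$, call a row *outside* $x$ if its prefix does not begin with $x$. Define

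$$
w(x)=\Pr\{X_{:j}=x\mid\omega,\ \text{rows outside }x\}.
$$

Let $\bar w(x)$ be the average of $w(x)$ over the prior law of the rows at the proper prefixes of $x$. Put

$$
y_j=-\log w(X_{:j})\ge0,\qquad c_j=-\log\bar w(X_{:j}),\qquad J_j=c_j-y_j-S_j .
$$

Let $\theta_j$ be the row at $X_{:j-1}$. Let $\mathcal G_j$ consist of $\omega$, $X_{:j}$ and all rows outside $X_{:j}$ other than $\theta_{:j}$. The $\mathcal G_j$ increase with $j$, and $\mathcal G_j$ determines $c_j$.

**Lemma C.1 (Information).** *We have $I(\theta_{:n};\mathcal G_n\mid X)\le n\epsilon$. Over any collection of disjoint intervals $(a,a+N]$, the expected oscillations of $J$ on $[a,a+N]$ sum to at most $n\epsilon+4(n/N)\log(N+1)$.*

*Proof.* Relative to the prior, $\theta_{:j}$ has density $w/\bar w$ given $\mathcal G_j$. By exactness, it has density $2^{S_j}$ given $X$. Hence

$$
J_j=\log\frac{\Pr\{\theta_{:j}\mid\mathcal G_j\}}{\Pr\{\theta_{:j}\mid X\}},\qquad \mathbf EJ_n=I(\theta_{:n};\mathcal G_n\mid X).
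$$

Let $p(x)=\Pr\{X=x\mid\omega\}$. Then $\mathbf E[p(X)/\bar w(X)]\le\sum_x\mathbf Ep(x)=1$. Jensen's inequality gives $\mathbf Ec_n\le H(X\mid\omega)\le\mathbf E[\text{bits}]$. Since $y_n=0$, we get $\mathbf EJ_n\le n\epsilon$.

For $i\le j$,

$$
2^{J_i-J_j}=\frac{\Pr\{\theta_{:i}\mid\mathcal G_i\}\Pr\{\theta_{i+1},\dots,\theta_j\mid X_{:j}\}}{\Pr\{\theta_{:j}\mid\mathcal G_j\}}.
$$

Given $\mathcal G_j$, the numerator is a probability mass function in $\theta_{:j}$. So $\mathbf E2^{J_i-J_j}\le1$. It follows that $\mathbf EJ_j$ is non-decreasing from $J_0=0$. It also follows, as in (5), that the largest drop of $J$ on $[a,a+N]$ has mean at most $2\log(N+1)$. The oscillation is at most $J_{a+N}-J_a$ plus twice that drop. Summing proves the lemma. ∎

### C.2 Speed forces a tight schedule

Say that $x\in\Omega^j$ is *scored* when $x_{:j-1}$ is first queried. Let $\Delta(x)$ be the sum of $\ell_i$ over those $i\le j$ for which $x_{:i}$ is scored in the same call as $x$. Put $\Delta_j=\Delta(X_{:j})$.

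The calls divide the output into *phrases*, the maximal intervals scored together. A phrase with end $e$ contributes $\Delta_e$ to $S_n$. Let $L'=L+5\log L$, and call $z_e=(L'-\Delta_e)_+$ the *slack* of the phrase.

An index $j$ is *bad* if $y_j+\Delta_j>L'$, or if $S_j-S_i\le L'$ for some $i\le j-2L'/D$. Otherwise it is *good*. At a good phrase end, $y_e\le z_e=L'-\Delta_e$. At any good index, the current phrase began $O(L)$ steps earlier.

**Lemma C.2 (Slack).** *The expected number of bad indices is $O(n/L^5)$. Moreover,*

$$
\mathbf E\sum_e(\Delta_e-L')_+=O(n/L^5),\qquad \mathbf E\sum_ez_e\le n\big(L'/s-D+O(L^{-5})\big). \tag{11}
$$

*Proof.* Whether $x$ is scored, and the value of $\Delta(x)$, are determined by $\omega$ and the rows outside $x$. If $x$ is never scored, then $w(x)=0$.

The rows first queried in a call are independent given the preceding history, and their means are the draft rows. Thus

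$$
\mathbf E[\mathbf 1\{x\text{ scored}\}2^{\Delta(x)}]=\Pr\{x\text{ scored}\}.
$$

Consequently,

$$
\sum_j\Pr\{y_j+\Delta_j>L'\}=\sum_x\mathbf E\big[w(x)\mathbf 1\{w(x)<2^{\Delta(x)-L'}\}\big]\le2^{-L'}\cdot2kn|\Omega| ,
$$

which is $O(n/L^5)$. By (1), the second kind of bad event has probability $e^{-\Omega(L)}$ at each index.

A phrase with $\Delta_e>L'$ contains at least $(\Delta_e-L')/b$ bad indices. This gives the first part of (11). The second follows from

$$
\sum_ez_e\le L'\cdot\text{calls}-S_n+\sum_e(\Delta_e-L')_+ . \qquad ∎
$$

Slack is non-negative, so $sD\le L'+o(1)$. This proves Theorem 4.2(c). Under the hypotheses of (a) or (b), inequality (11) gives

$$
\mathbf E\sum_ez_e\le(1+o(1))\,ng/s. \tag{12}
$$

### C.3 The lower bound in Theorem 4.2(a)

Pass to a subsequence along which $\epsilon g^2$ tends to its lower limit, which we may assume is finite. Fix $m$ and $h$, and put

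$$
N_0=\lceil hg^2/V\rceil,\quad N=mN_0,\quad u=\lceil g\sqrt L\rceil,\quad g'=L'-sD,\quad \beta'=g'/L'.
$$

Then $L\ll u\ll g^2$, $g'/g\to1$ and $\beta'\to\beta$. Choose $a$ uniformly from $\{0,\dots,n-N\}$, independently of everything else. For $1\le i\le m$, let $j_i=a+iN_0$ and define

$$
G_i=\frac{B_{j_i}-B_a}{g'},\qquad C_i=\frac1{g'}\Big(\min_{j_i-u<j\le j_i}\Big[c_j-\sum_{l\le j}\mu_l\Big]-J_a-B_a\Big).
$$

Also put $Y_i=\min_{j_i-u<j\le j_i}y_j/g'$.

The expression in square brackets equals $y_j+B_j+J_j$. Apply Lemma C.1 to each residue class of $a$ modulo $N$. The expected oscillation of $J$ on $[a,a+N]$ is $O(N\epsilon+\log L)=o(g)$. By (1), $B$ oscillates by $o(g)$ in probability over $u$ steps. Therefore

$$
C_i-G_i-Y_i\to0\quad\text{in probability}. \tag{13}
$$

**Distortion.** Let $\mathcal E_i$ be the event that all indices in $[j_i-u,j_i]$ are good and that $S_{j_i}-S_{j_i-u}\ge uD-u^{2/3}$. Its probability tends to one.

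On $\mathcal E_i$, the phrases ending in $(j_i-u,j_i]$ cover this interval up to $O(L)$ steps at either end. Their contributions $\Delta_e$ thus sum to at least $(1-o(1))uD$. Each has $\Delta_e\le L'-g'Y_i$ and $z_e\ge g'Y_i$. Hence $g'Y_i<L'$, and their total slack is at least

$$
(1-o(1))\,\frac{uD\,g'Y_i}{L'-g'Y_i}=(1-o(1))\,\frac{ug'}s\,d_{\beta'}(Y_i).
$$

By (12), the mean of this total slack is at most $(1+o(1))ug/s$. So

$$
\mathbf E[d_{\beta'}(Y_i)\,;\mathcal E_i]\le1+o(1). \tag{14}
$$

Since $d_{\beta'}(y)\ge y$ for $y\ge1$, the $Y_i$ are tight. By (1) and the central limit theorem, the conditional law of $G$ given $(X,a)$ converges in probability to that of the Gaussian walk with step variance $h$. Along a further subsequence, $(G,C)$ therefore converges in law to a pair $(G^\infty,C^\infty)$.

Whenever $y'\to y$ and $\beta'\to\beta$, we have $\liminf d_{\beta'}(y')\ge d_\beta(y)$. By (13), (14) and Fatou's lemma, the limiting pair is feasible in (3).

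**Rate.** Given $(X,a)$, the vector $G$ is a function of $\theta_{a+1},\dots,\theta_{a+N}$, and $C$ is a function of $(\mathcal G_n,\theta_{:a})$. The $\theta_j$ are independent given $X$. Apply the chain rule in each residue class of $a$ modulo $N$, and use Lemma C.1. This gives

$$
I(G;C\mid X,a)\le(1+o(1))N\epsilon .
$$

Draw $G'$ from the conditional law of $G$ given $(X,a)$, conditionally independently of $C$. By data processing, the relative entropy of the law of $(G,C)$ with respect to that of $(G',C)$ obeys the same bound. By the conditional central limit theorem above, $(G',C)$ converges to the product of the laws of $G^\infty$ and $C^\infty$. Relative entropy is jointly lower semicontinuous, so

$$
I(G^\infty;C^\infty)\le mh\,\lim\epsilon g^2/V .
$$

Taking the supremum over $m$ and $h$ proves the bound. ∎

### C.4 The lower bounds in Theorems 4.2(b) and 4.3

**Lemma C.3 (Contacts).** *Fix $\alpha,\delta>0$ and let $\log L\ll t\ll\sqrt L$. Consider the largest set of indices $j$ that satisfy $y_j\le t$ and are at least $\delta L$ apart. If its expected size is at least $(\alpha-o(1))n/L$, then*

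$$
\epsilon\ge\frac{\alpha-o(1)}L\log\frac{\sqrt L}t .
$$

*Proof.* We may assume that $\epsilon=O(\log L/L)$. Use cells of length $N_0=\lfloor\delta L/2\rfloor$. For a complete cell $i$ whose predecessor is $(a,a+N_0]$, let $\mathcal T_i$ be the event that

$$
\Big|\min_{j\in\text{cell }i}(c_j-S_j)-J_a\Big|\le2t\qquad\text{and}\qquad\sum_{a<j\le a+N_0}\nu_j\ge N_0V/2 .
$$

Let $\mathcal N$ be the largest number of pairwise non-adjacent cells in which this event occurs.

Recall that $c_j-S_j=y_j+J_j$. By Lemma C.1, the expected fraction of pairs of consecutive cells on which $J$ oscillates by more than $t$ is $o(1)$. By (1), the variance condition fails on an expected fraction $o(1)$ of the cells. Hence $\mathbf E\mathcal N\ge(\alpha-o(1))n/L$.

Regard each $\mathcal T_i$ as a condition on $(\mathcal G_n,\theta_{:n})$, which fails if $J_a=-\infty$. Consider the reference law under which $\theta_{:n}$ and $\mathcal G_n$ are independent given $X$. Fix a set $A$ of pairwise non-adjacent cells, with last cell $i$. Condition on $\mathcal G_n$ and on all $\theta_j$ outside cell $i-1$.

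This determines the events of the other cells in $A$. The event $\mathcal T_i$ requires the increment of $S$ over cell $i-1$ to lie in a fixed interval of length $4t$. By the variance condition and the Berry–Esseen theorem, its conditional probability is at most $p=K_1t/\sqrt L$ for a constant $K_1$. By induction, all events in $A$ occur with reference probability at most $p^{|A|}$.

Summing over $A$ shows that the reference mean of $p^{-\mathcal N}$ is at most $2^{n/N_0}$. The Donsker–Varadhan inequality and Lemma C.1 now give

$$
n\epsilon\ge I(\theta_{:n};\mathcal G_n\mid X)\ge\mathbf E\mathcal N\,\log(1/p)-n/N_0 . \qquad ∎
$$

*Proof of the lower bound in Theorem 4.2(b).* Fix $K>1$. Since $\sum_e\Delta_e=S_n$, inequality (11) shows that the expected number of phrases is at least $(1-o(1))nD/L$. By (12), the expected number with slack above $Kg$ is at most $(1+o(1))nD/(KL)$. The expected number with a bad end is $o(n/L)$.

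Each remaining phrase has $y_e\le Kg$ and length at least $(L'-Kg)/b\ge L/(2b)$. Apply Lemma C.3 with $t=Kg$, $\delta=1/(2b)$ and $\alpha=(1-1/K)D$. Then let $K\to\infty$. ∎

*Proof of Theorem 4.3.* At a phrase end $e$, a committing scheme has fixed $X_{:e}$ before querying any row at or below that prefix. Hence $y_e=0$.

Fix $\delta>0$. Starting from zero, repeatedly select the first phrase end that is at least $\delta L$ after the previous selection. From one selection to the next selection $e$, the walk $S$ increases by at most $b\delta L+\Delta_e$. After the last selection it increases by at most $b\delta L$. By (11), the expected number of selections is at least $(1-o(1))nD/((1+b\delta)L)$.

Apply Lemma C.3 with $t=\log^2L$ and $\alpha=D/(1+b\delta)$, and let $\delta\to0$. ∎

## D The Brownian coefficient

We prove Lemma 4.1, measuring information in nats. Write $Y=C-G$.

A pair with $0\le Y_i\le1$ for all $i$ is feasible for every $\beta$. By Jensen's inequality, a pair that is feasible for any $\beta$ has $Y\ge0$ and $\frac1m\sum_i\mathbf EY_i\le1$. Hence $\kappa(0)\le\kappa(\beta)\le\kappa(1)$.

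**Lower bounds.** For $\beta=0$, take $m=1$. A non-negative variable with mean at most one has differential entropy at most one. So $I(G;C)\ge\frac12\ln(2\pi eh)-1$. The choice $h=e^2/(2\pi)$ gives the bound $\pi/e^2$.

For $\beta=1$, the event that $0\le C_i-G_i\le1$ for all $i$ is certain. Under the product of the marginals, Anderson's inequality bounds its probability by $\Pr\{\max_i|G_i|\le\frac12\}$. By data processing,

$$
I(G;C)\ge-\ln\Pr\{\max_i|G_i|\le\tfrac12\}.
$$

Let $m\to\infty$ with $mh=T$, and then let $T\to\infty$. Brownian motion stays in $[-\frac12,\frac12]$ up to time $T$ with probability $e^{-(\pi^2/2+o(1))T}$. This gives the bound $\pi^2/2$.

**Upper bounds.** For $\beta=1$, let $\psi^2(y)=2\sin^2\pi y$ on $(0,1)$. For $\beta=0$, let $\psi^2(y)=\frac{27}2y^2e^{-3y}$ on $(0,\infty)$, a density with mean one. Let $W$ and $W'$ be independent Brownian motions, and solve

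$$
dY_t=2\frac{\psi'(Y_t)}{\psi(Y_t)}\,dt+dW'_t-dW_t
$$

from an independent $Y_0$ with density $\psi^2$. This diffusion is stationary. It never reaches an endpoint of its interval, by comparison with the three-dimensional Bessel process.

Put $C=W+Y$. Sampling $(W,C)$ at times $h,2h,\dots,mh$ gives a feasible pair. The process $C$ is $Y_0+W'$ plus a drift. By Girsanov's theorem, the relative entropy of the law of $(W,C)$ on $[0,mh]$ with respect to the product law of $(W,Y_0+W')$ is at most

$$
\frac{mh}2\,\mathbf E\Big(2\frac{\psi'(Y_0)}{\psi(Y_0)}\Big)^2=2mh\int\psi'(y)^2\,dy .
$$

This also bounds $I(W;C)$. The integral equals $\pi^2$ in the first case and $9/4$ in the second, which gives the bounds $2\pi^2$ and $9/2$. ∎
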